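\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\LK}{L_{\mathcal K}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{\bf A Randomized Law for Adaptive Synchronization\\ at the Non-Adaptive Coupling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider diffusively coupled nonlinear networks in which any number of nodes do not know the parameters of the common dynamics. We construct an adaptive law that synchronizes the states exactly, with probability one, under the contraction condition used for identical nodes. The coupling gains may be matrices and may switch arbitrarily, provided they are bounded, balanced and have uniformly positive connectivity. The parameters may enter nonlinearly, and no excitation is needed. In place of bounded states, we assume that the sensitivity of the vector field to the parameters is bounded along the solution. Each node measures only the norm of its own coupling force. The nodes exchange no messages, but they share a clock and a random table drawn in advance. With a single adaptive node, no randomness is needed. Two examples show that the usual gradient law can fail under the same condition. The new law is an extremely slow search, so the result is an existence theorem and not a practical design.
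\end{abstract}

\section{INTRODUCTION}

Identical systems with diffusive coupling synchronize when the algebraic connectivity of the network exceeds the largest expansion rate of a single system \cite{wu,partial}. Wang and Slotine \cite{source,leaders} studied what happens when some nodes lack the true parameters and must recover them from the coupling. For a gradient adaptive law, they proved that bounded solutions synchronize. Their main theorem \cite[Theorem 4]{source} treats one adaptive node, and a remark extends it to several. It needs constant gains, linear parameterization, and a coupling condition that can be much more demanding than the one for identical nodes.

The closest recent work is that of Shim, Lee and Anderson \cite{shim}. They prove semi-global exponential convergence for the gradient law on a fixed undirected graph, assuming strong coupling, contracting averaged dynamics and persistent excitation. Directed graphs have been treated for observers of an uncertain linear leader \cite{wzc}, and for agents that cancel a linearly parameterized uncertainty in their own dynamics \cite{imran}. For nonlinear parameterizations there are methods based on monotonicity \cite{boffi,tyukindec}, and search methods for a single excited system \cite{tyukin,chong}. We know of no result that reaches the non-adaptive threshold for general matrix or switching gains.

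In this paper we show that this threshold can be reached by any set of adaptive nodes, for any parameterization whose sensitivity stays bounded along the solution, and without excitation (Theorem~\ref{th:main}). The law does not depend on the vector field, the gains or the size of the network. It also works under the coupling condition of \cite{source}. For one adaptive node it can be made deterministic. For several, it uses a common clock and a common random table, and the conclusion holds almost surely.

The main difficulty is that a node which feels a coupling force cannot tell whether its own estimate or another node's is at fault. No small-gain condition limits this cross-talk, and it has to be resolved at every scale of accuracy. We let all nodes rank the candidate parameters in the same random order, and let each use the first candidate it has not rejected. A node whose candidate is near the front then knows that few positions can be occupied ahead of it. The network responds only to the candidates in use, and not to their positions. Errors that persist must therefore also occur in these informative rounds.

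Several ingredients are borrowed. Searching through candidates until errors stop goes back to M{\aa}rtensson \cite{martensson} and to Fu and Barmish \cite{fu}. Discarding candidates contradicted by data is the principle of unfalsified control \cite{safonov}. Coordinating choices through a common random order is the idea of min-wise hashing \cite{broder}, and randomized learning from one's own payoffs alone is familiar in game theory \cite{foster}. Lemma~\ref{lm:network} is related to the fact that Kron reduction does not decrease algebraic connectivity \cite{kron}.

Section~\ref{sec:model} gives the model and the two coupling conditions. Section~\ref{sec:two} shows how the gradient law fails for two coupled systems. Section~\ref{sec:main} presents the new law and the main theorem, and Section~\ref{sec:conclusion} concludes. The two lemmas are proved in the Appendices.

\section{Synchronization in Coupled Networks}\label{sec:model}

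\subsection{Network Model}

Consider $n\ge2$ nodes with states $x_i\in\R^m$,
\begin{equation}\label{eq:network}
\dot x_i=f(x_i,\hat a_i,t)+u_i,\qquad
u_i=\sum_{j\ne i}K_{ij}(t)(x_j-x_i),\qquad t\ge0 .
\end{equation}
The true parameter $a$ belongs to a known set $A\subseteq\R^q$, which may be all of $\R^q$. The nodes in a nonempty set $S$ are adaptive and choose $\hat a_i(t)\in A$. The others, called knowledge leaders in \cite{leaders}, have $\hat a_i=a$. For each $b\in A$, the function $f(x,b,t)$ and its Jacobian in $x$ are continuous in $(x,t)$. Our estimates will be piecewise constant, so (\ref{eq:network}) has a unique maximal absolutely continuous solution.

Norms are Euclidean, $M_s$ is the symmetric part of a matrix $M$, and vectors without a node index are stacked. Define the synchronization errors and the mismatches
\[
e_i=x_i-\frac1n\sum_jx_j,\qquad p_i=f(x_i,\hat a_i,t)-f(x_i,a,t),
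\]
and the weighted Laplacian $\LK(t)$ by $u=-\LK x$.

We assume that the gains $K_{ij}(t)\in\R^{m\times m}$ are measurable and \emph{balanced}, meaning that $\sum_jK_{ij}=\sum_jK_{ji}$ for each $i$. We also assume that, for some constants $\bar\lambda\ge\lambda>0$ and all $x$ and $t$,
\begin{equation}\label{eq:connect}
x^T\LK(t)x\ge\lambda|e|^2,\qquad \|\LK(t)\|\le\bar\lambda .
\end{equation}
Then $\sum_iu_i=0$ and $\lambda|e|\le|u|\le\bar\lambda|e|$. The networks of \cite[Theorem 4]{source} are connected and undirected, with constant gains $K_{ij}=K_{ji}=K_{ij}^T>0$ on the links. They satisfy these assumptions with $\lambda=\lambda_{m+1}(\LK)$, where eigenvalues are listed in increasing order.

A solution has \emph{bounded sensitivity} if there is a constant $\ell$ such that, on its whole interval of existence,
\begin{equation}\label{eq:sens}
|p_i(t)|\le\ell\,|\hat a_i(t)-a|,\qquad i\in S .
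\end{equation}
The constant may depend on the solution and is unknown to the nodes. If $f$ is Lipschitz in the parameter, uniformly in $(x,t)$, then every solution has this property, bounded or not. In the linearly parameterized case
\begin{equation}\label{eq:linear}
f(x,b,t)=f_0(x,t)+W(x,t)\,b ,
\end{equation}
it suffices that $W(x_i(t),t)$ be bounded. This holds if the states are bounded, as assumed in \cite{source}, and $W$ is bounded on bounded sets of $x$ uniformly in $t$.

\subsection{Two Coupling Conditions}

Let $J(x,t)=\frac{\partial f}{\partial x}(x,a,t)$. Both conditions below concern only the true parameter.

\medskip\noindent{\bf Condition (N).} There is $\mu<\lambda$ such that $J_s(x,t)\le\mu I$ for all $x$ and $t$.

\medskip\noindent{\bf Condition (G).} The network is connected and undirected, with constant symmetric positive definite gains and unweighted Laplacian $L$. There is $\theta\ge0$ such that $(K_{ij}J(x,t))_s\le\theta I$ for all links and all $x,t$, and
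\[
\theta\,\lambda_n(L)<\lambda_{m+1}^2(\LK).
\]

Condition (N) is the synchronization condition for identical nodes \cite{partial}. Condition (G) is the uniform form of the condition in \cite[Theorem 4]{source}. That theorem assumes (\ref{eq:linear}) and uses the gradient law
\begin{equation}\label{eq:gradient}
\dot{\hat a}_i=PW^T(x_i,t)\,u_i,\qquad P=P^T>0 .
\end{equation}
For equal gains $\kappa I$ and $\mu>0$, (N) asks for $\kappa>\mu/\lambda_2(L)$, and (G) asks for $\lambda_n(L)/\lambda_2(L)$ times as much.

For constant scalar gains $K_{ij}=K_{ji}=\kappa_{ij}I\ge0$, this gap is only a matter of estimates. Writing $F$ for the stack of the $f(x_i,a,t)$, one has $x^T\LK F\le\mu\,x^T\LK x$ and $|u|^2\ge\lambda\,x^T\LK x$. So the Lyapunov function of \cite{source} already decreases under (N). For matrix or time-varying gains, the law itself can fail.

\section{Two Coupled Systems with Gradient Adaptation}\label{sec:two}

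In both examples $n=2$, $S=\{2\}$, $q=1$ and $a=0$. Condition (N) holds with $\mu=0$ and $\lambda=2$, yet (\ref{eq:gradient}) has a bounded solution that does not synchronize.

\begin{example}[Constant matrix gain]\rm
Let
\[
f(x,b)=\begin{bmatrix}0&8\\-8&0\end{bmatrix}x+\begin{bmatrix}1\\1\end{bmatrix}b,
\qquad K_{12}=K_{21}=\begin{bmatrix}1&0\\0&2\end{bmatrix}.
\]
At $x_1=(-1,-1)^T$, $x_2=(7,-5)^T$ and $\hat a_2=48$ we have $u_1=-u_2=(8,-8)^T$. Thus $\dot x_1=\dot x_2=0$ and $W^Tu_2=0$. This point is an unsynchronized equilibrium for every $P$.\done
\end{example}

\begin{example}[Time-varying scalar gain]\rm
Let $m=1$, $f=W(t)b$ and $K_{12}=K_{21}=\kappa(t)=2-\sin36t$. Fix $P>0$, and put $z=\sin18t$ and $\phi=\dot z+2\kappa z$. The periodic function
\[
\kappa z\phi=9\kappa\sin36t+\kappa^2(1-\cos36t)
\]
has mean $-\frac92+\frac92=0$. For a large constant $C$, the functions
\[
\hat a_2=\Big(C-2P\int_0^t\kappa z\phi\,d\tau\Big)^{1/2},\qquad W=\phi/\hat a_2
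\]
are therefore smooth and periodic. They satisfy $\dot z=-2\kappa z+W\hat a_2$ and $\dot{\hat a}_2=-PW\kappa z$. Since $\kappa z$ also has mean zero, $x_1=\int_0^t\kappa z\,d\tau$ and $x_2=x_1+z$ give a periodic unsynchronized solution.\done
\end{example}

\section{Adaptation in Coupled Networks}\label{sec:main}

\subsection{The Adaptive Law}\label{sec:law}

The following objects depend only on $A$ and on a point $b_0\in A$. They are common to all adaptive nodes.

\medskip\noindent{\bf Thresholds.}
For $d\ge1$, let $\Sigma_d=\{1,\dots,d\}^{d+1}$. A pair $(s,\sigma)\in\{1,2\}\times\Sigma_d$ is called a \emph{kind} of depth $d$. Number the kinds $c=1,\dots,M_d$ in lexicographic order, so that $M_d=2d^{d+1}$ and the kinds with $s=1$ come first. Put
\[
\epsilon_{d,c}=2^{-d\,3^{M_d-c}}\quad(0\le c\le M_d),\qquad h_d=\epsilon_{d,0}.
\]
For $c\ge1$ we have
\begin{equation}\label{eq:eps}
h_d\le\epsilon_{d,c-1}=\epsilon_{d,c}^3<\epsilon_{d,c}\le2^{-d}.
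\end{equation}

\noindent{\bf Trees.}
Partition $\R^q$ into the cubes $h_d(\zeta+[0,1)^q)$, $\zeta\in\mathbb Z^q$. These partitions are nested, because the $h_d$ are decreasing powers of two. For $N\ge1$, \emph{tree $N$} has as its root the set $A_N=\{b\in A:|b-b_0|\le N\}$. Its vertices of depth $d$ are the nonempty intersections of $A_N$ with cubes of side $h_d$, and children are defined by inclusion. Vertices of different depths or trees count as distinct even when they are equal as sets. Fix a representative point in each vertex.

Let $D_d$ be the total number of vertices of depth $d$ in trees $1,\dots,d$, and put
\begin{equation}\label{eq:tol}
B_d=2^d\,d\,M_d\,D_d^{\,d^2+1},\qquad T_{d,c}=(4B_d)^c/h_d .
\end{equation}

\noindent{\bf Rounds and the random table.}
For $k\ge1$, \emph{round $k$} is the interval $I_k=[t_k,t_{k+1})$ of length $k$, where $t_k=k(k-1)/2$. On it define two weights,
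\[
\rho_1(t)=\frac1{1+t_{k+1}-t},\qquad \rho_2(t)=1 .
\]
For round $k$, the table gives an ordering of the children of every vertex of depth less than $k$ in trees $1,\dots,k$. All these orderings, over all rounds, are uniform and independent. The \emph{address} in round $k$ of a vertex of depth $d\le k$ in tree $N\le k$ is $(N,r_1,\dots,r_d)$. Here $r_j$ is the position, among its siblings, of the depth-$j$ vertex on the path from the root.

\medskip
Each adaptive node privately puts marks on vertices, starting with none. It \emph{rejects} a vertex of depth $d$ once that vertex has $T_{d,c}$ marks of some kind $c$. A vertex is \emph{alive} for the node if it lies on an infinite path from the root that contains no rejected vertex. In round $k$, node $i\in S$ does the following.

\begin{enumerate}
\item \emph{Choose.} Take the lowest-numbered tree whose root is alive. Move repeatedly to the first alive child until depth $k$ is reached. Throughout $I_k$, let $\hat a_i$ be the representative of the vertex reached.
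\item \emph{Measure.} Record $y_{i,s}=\sup_{t\in I_k}\rho_s(t)|u_i(t)|$ for $s=1,2$.
\item \emph{Mark.} For each $d=1,\dots,k$, let $\sigma$ be the address of the depth-$d$ vertex on the chosen path. If $\sigma\in\Sigma_d$, then for each $s=1,2$ let $c$ be the number of the kind $(s,\sigma)$. If $y_{i,s}>\epsilon_{d,c}$, give this vertex one mark of kind $c$.
\end{enumerate}

By induction, tree $k$ is unmarked before round $k$, so step 1 uses one of the trees $1,\dots,k$. An alive vertex has an alive child, and all its ancestors are alive. Hence at each depth $d\le k$, step 1 selects the alive vertex with the lexicographically smallest address. If the solution escapes to infinity during a round, the process stops and that round is not completed.

When $S$ has one element, we also consider a \emph{deterministic variant}. It uses arbitrary fixed orderings, and in step 3 it takes $\sigma=(N,1,\dots,1)$, where $N$ is the tree in use.

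\subsection{Basic Results}

The first lemma says that the network is nearly synchronized if each node has either a small mismatch or a small coupling force. For a set $R$ of nodes, possibly empty, define
\[
g_R=\sum_{i\in R}|p_i|+\sum_{i\notin R}|u_i| .
\]

\begin{lemma}\label{lm:network}
Assume (N) or (G). There is a constant $C$, depending only on the network, with the following property. Suppose that a solution exists on $[0,t^*)$, with $t^*<\infty$, and that $|e(0)|\le H$ and $|p|\le H$ there.
\begin{itemize}
\item[(i)] The solution extends to $t^*$, and $|e|\le CH$ on $[0,t^*]$.
\item[(ii)] For every round $I_k\subseteq[0,t^*)$, every $R$ and $s=1,2$,
\[
\sup_{I_k}\rho_s|e|^2\le C\Big(\rho_s(t_k)|e(t_k)|^2+H\sup_{I_k}\rho_s\,g_R\Big).
\]
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{ap:network}.

The second lemma counts rounds with large coupling forces, including those that produce no mark. In a given round, call a vertex \emph{occupied} if it lies on the path of some adaptive node. The \emph{reduced address} of an occupied vertex is defined like its address, except that positions are counted among occupied siblings only. It is at most the address in every coordinate, and each coordinate after the first is at most $n$. Reduced addresses are used only in the analysis.

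Let $c$ be the number of the kind $(s,\sigma)$ of depth $d$. A completed round $k\ge d$ is \emph{$(d,c)$-noisy} if, for some $i\in S$, the depth-$d$ vertex of node $i$ has reduced address $\sigma$ and $y_{i,s}>\epsilon_{d,c}$. Let $X_{d,c}$ be the total number of such rounds.

\begin{lemma}\label{lm:count}
Fix the network and the initial states. With probability one there is $d_0$ such that
\begin{equation}\label{eq:count}
X_{d,c}\le B_dT_{d,c}\qquad\text{for all } d\ge d_0 \text{ and } 1\le c\le M_d .
\end{equation}
For the deterministic variant, (\ref{eq:count}) always holds with $d_0=1$.
\end{lemma}
The proof is in Appendix~\ref{ap:count}.

\begin{theorem}\label{th:main}
Consider the network (\ref{eq:network}) with balanced gains satisfying (\ref{eq:connect}), and assume (N) or (G). Fix the initial states, and let an arbitrary set $S$ of nodes use the law of Section~\ref{sec:law}. Then the following holds with probability one. If the solution has bounded sensitivity, it exists for all $t\ge0$, the estimates are bounded, and
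\[
\lim_{t\to\infty}|x_i(t)-x_j(t)|=0\qquad\text{for all } i,j .
\]
If $S$ is a single node using the deterministic variant, the conclusion holds for every solution with bounded sensitivity.
\end{theorem}

\noindent{\bf Proof:}
Fix a table for which (\ref{eq:count}) and (\ref{eq:sens}) hold. The constants $C_1,C_2,C_3$ below depend on the network, $q$, $\ell$ and $e(0)$. They do not depend on the tree, the depth or the round. Choose an integer
\begin{equation}\label{eq:N}
N\ge\max\{n,\ d_0,\ |a-b_0|\}\qquad\text{with}\qquad C_3N^22^{-N}\le1 ,
\end{equation}
and put $H=N\max\{1,\,2\ell\sqrt n,\,|e(0)|\}$. Call the vertices of tree $N$ that contain $a$ \emph{true}. They form an infinite path. We show by induction on the rounds that no node rejects a true vertex.

Suppose that none has been rejected before round $k$. In rounds $1,\dots,k$, all true vertices are then alive for all adaptive nodes, so only trees $1,\dots,N$ are used. Thus $|\hat a_i-a|\le2N$ and $|p|\le H$. By Lemma~\ref{lm:network}(i), round $k$ is completed and $|e|\le CH$ up to its end.

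\medskip\noindent\emph{Claim.} Suppose that in a round $r\le k$, node $i$ puts a mark of kind $c$ on the true vertex of depth $d$. Then either $r\le1/h_d$, or one of the rounds $r-1$ and $r$ is $(d,c')$-noisy for some $c'<c$.

\medskip
Assume that both alternatives fail. Then $r-1\ge1/h_d\ge d$. Let $(s,\sigma)$ be the kind numbered $c$, and put $\epsilon=\epsilon_{d,c-1}$. The first coordinate of $\sigma\in\Sigma_d$ is $N$, so $d\ge N\ge n$. Consequently, in rounds $r-1$ and $r$, the depth-$d$ reduced address of every adaptive node belongs to $\Sigma_d$.

Let $R$ consist of the non-adaptive nodes together with the nodes that occupy the true vertex of depth $d$ in round $r$. In this round, each $j\in R$ satisfies
\[
|p_j|\le\ell\sqrt q\,h_d\le\ell\sqrt q\,\epsilon .
\]
Now let $j\notin R$. (In the deterministic variant there is no such node.) The true vertex has address $\sigma$ and is alive for $j$, so the depth-$d$ address of $j$ is lexicographically smaller than $\sigma$. Its reduced address $\sigma'$ is then also smaller than $\sigma$, and the kind $(s,\sigma')$ has a number $c'<c$. Round $r$ is not $(d,c')$-noisy, so $y_{j,s}\le\epsilon_{d,c'}\le\epsilon$. Since $\rho_s\le1$, these bounds give
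\begin{equation}\label{eq:g}
\sup_{I_r}\rho_s\,g_R\le C_1\epsilon .
\end{equation}

Next we show that
\begin{equation}\label{eq:init}
\rho_s(t_r)|e(t_r)|^2\le C_2N^2\epsilon ,
\end{equation}
where $\rho_s$ is the weight of round $r$. For $s=1$, this follows from $|e|\le CH$ and $\rho_1(t_r)=1/(r+1)\le h_d\le\epsilon$.

For $s=2$, every kind $(1,\sigma')$ has a number less than $c$. Hence in round $r-1$ every adaptive node $j$ has $y_{j,1}\le\epsilon$. Apply Lemma~\ref{lm:network}(ii) to that round, with the weight $\rho_1$ and the set of non-adaptive nodes. The weight starts at $1/r\le\epsilon$ and tends to $1$ as $t\uparrow t_r$. Therefore
\[
|e(t_r)|^2\le C\,(\epsilon\,C^2H^2+Hn\epsilon),
\]
which proves (\ref{eq:init}).

Insert (\ref{eq:g}) and (\ref{eq:init}) in Lemma~\ref{lm:network}(ii) for round $r$. By (\ref{eq:eps}) and (\ref{eq:N}),
\[
y_{i,s}^2\le\bar\lambda^2\sup_{I_r}\rho_s|e|^2\le C_3N^2\epsilon_{d,c}^3
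\le C_3N^22^{-N}\epsilon_{d,c}^2\le\epsilon_{d,c}^2 .
\]
So node $i$ did not place the mark. This contradiction proves the claim.

\medskip
By the claim and (\ref{eq:count}), the number of marks of kind $c$ that a node has put on the true vertex of depth $d$ by the end of round $k$ is at most
\[
\frac1{h_d}+2\sum_{c'=1}^{c-1}B_dT_{d,c'}
\le\Big(\frac14+\frac{2B_d}{4B_d-1}\Big)T_{d,c}\le\frac{11}{12}\,T_{d,c}
\]
when $d\ge N$. It is zero when $d<N$. Thus no true vertex is rejected in round $k$, and the induction is complete. In particular, the solution is global, $\hat a_i\in A_N$, and $|p|\le H$ for all time.

Finally, fix $d\ge N$. By (\ref{eq:count}), all sufficiently late rounds fail to be $(d,c)$-noisy for every $c$. In these rounds all depth-$d$ reduced addresses lie in $\Sigma_d$, so $y_{i,s}\le2^{-d}$ for all $i\in S$ and $s=1,2$. Since $d$ is arbitrary, $y_{i,s}\to0$ as $k\to\infty$. Use Lemma~\ref{lm:network}(ii) once more, with $R$ the set of non-adaptive nodes. With $s=1$ it gives $e(t_{k+1})\to0$. With $s=2$ it then gives $\sup_{I_k}|e|\to0$.\done

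\noindent{\it Remarks}:

\smallskip
$\bullet$\ No adaptive law allows (N) to be weakened to $\mu\le\lambda$. Take $f=\mu x+b$ on a path of three scalar nodes with gain $\kappa$, and let the middle node adapt. Then $\lambda=\kappa$, and (\ref{eq:sens}) holds with $\ell=1$. The difference $z=x_1-x_3$ obeys $\dot z=(\mu-\kappa)z$, whatever the middle node does.

\smallskip
$\bullet$\ All nodes may be adaptive. In that case $a$ is any point of $A$ for which the hypotheses hold.

\smallskip
$\bullet$\ The exceptional null set of tables may depend on the network and the initial states. The switching signal is arbitrary, but it is fixed independently of the table.

\smallskip
$\bullet$\ Like boundedness in \cite{source}, bounded sensitivity is a hypothesis on the closed-loop solution. It can be verified in advance for dissipative nodes, as in the next example.

\begin{example}\rm
Consider FitzHugh--Nagumo neurons, with $x=(v,w)^T$ and
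\[
f=\big(v(\alpha-v)(v-1)-w+I,\ \ \beta v-\gamma w\big)^T .
\]
Let $(\alpha,I,\gamma,\beta)$ range over a compact set $A$ on which $\gamma>0$. The terms $-v^4$ and $-\gamma w^2$ give $x^Tf\le c_1-c_2|x|^2$ uniformly on $A$, for some $c_1,c_2>0$. Also $\sum_ix_i^Tu_i\le0$. The states are therefore bounded for any estimates in $A$, and (\ref{eq:sens}) holds.

The entry $J_{11}$ is at most $(\alpha^2-\alpha+1)/3$. Hence the network synchronizes almost surely for any balanced, time-varying matrix gains that satisfy (\ref{eq:connect}) with
\[
\lambda>\frac{\alpha^2-\alpha+1}{3}+\frac{|\beta-1|}{2}
\]
at the true parameter. Condition (\ref{eq:connect}) requires coupling in both variables.\done
\end{example}

Without excitation, the estimates need not converge. Under the usual excitation condition, they converge to the true value.

\begin{corollary}\label{co:pe}
Let $f$ have the form (\ref{eq:linear}), where $f_0$, $W$ and their first derivatives are continuous and are bounded on bounded sets of $x$, uniformly in $t$. Let node $1$ be non-adaptive. Consider a solution with bounded states for which the conclusion of Theorem~\ref{th:main} holds. If, for a node $i\in S$ and some $T,\eta>0$,
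\[
\int_t^{t+T}W^T(x_i(\tau),\tau)\,W(x_i(\tau),\tau)\,d\tau\ge\eta I\qquad\text{for all } t\ge0,
\]
then $\hat a_i(t)\to a$.
\end{corollary}

\noindent{\bf Proof:}
The velocity $\dot x_i$ is bounded. So $p_i=W(x_i,t)(\hat a_i-a)$ is Lipschitz in $t$ on each round, with a constant independent of the round. Moreover,
\[
p_i=\frac{d}{dt}(x_i-x_1)-\big(f(x_i,a,t)-f(x_1,a,t)\big)-(u_i-u_1).
\]
Since $e\to0$, the integrals of $p_i$ over subintervals of $I_k$ of length at most one tend to zero uniformly. With the Lipschitz bound, this gives $\sup_{I_k}|p_i|\to0$. For $k\ge T$, the estimate used in round $k$ then satisfies $\eta|\hat a_i-a|^2\le T\sup_{I_k}|p_i|^2\to0$.\done

\subsection{Networks with a Power Leader}

Now add a node $\dot x_0=f(x_0,a,t)$ that receives no coupling, and include terms $K_{i0}(t)(x_0-x_i)$ in $u_i$. Redefine $e_i=x_i-x_0$ for $i=1,\dots,n$, so that $u=-\Gamma(t)e$ for a measurable matrix $\Gamma(t)$. The gains need not be balanced.

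\begin{theorem}\label{th:leader}
Suppose that $\|\Gamma(t)\|\le\bar\lambda$, $\Gamma_s(t)\ge\lambda I$ and $J_s(x,t)\le\mu I$ for all $x$ and $t$, with $\lambda>\max\{\mu,0\}$. Fix the initial states, and let any set of followers use the law of Section~\ref{sec:law}. With probability one, if the solution has bounded sensitivity, then it is global and $x_i-x_0\to0$ for all $i$.
\end{theorem}

\noindent{\bf Proof:}
Lemma~\ref{lm:network} holds for the new $e$, as noted at the end of Appendix~\ref{ap:network}. Lemma~\ref{lm:count} uses no coupling condition. The proof of Theorem~\ref{th:main} uses the network only through these lemmas and the bound $|u|\le\bar\lambda|e|$, so it applies unchanged.\done

\section{Concluding Remarks}\label{sec:conclusion}

For balanced, uniformly connected networks with bounded gains and bounded sensitivity, the contraction condition for identical nodes also suffices when any set of nodes has lost the parameters. This holds almost surely, given a shared clock and random table, and surely for one adaptive node. Linear parameterization, constant gains and excitation are not needed.

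The numbers in (\ref{eq:tol}) are enormous. We prove no useful convergence rate, no Lyapunov stability and no robustness to noise, and the gradient law remains preferable wherever it is known to work. We do not know whether several adaptive nodes can achieve the same result without shared randomness. Couplings that act on only part of the state are also not covered.

\section{Appendices}

\subsection{Proof of Lemma \ref{lm:network}}\label{ap:network}

Here $C$ denotes constants that depend only on the network and may change from line to line. Differential inequalities hold almost everywhere.

\medskip\noindent\emph{Condition (N).}
For nonempty $R$, let $\bar x_R$ be the mean of the states in $R$. Put $z_i=x_i-\bar x_R$ for all $i$, and $V=\frac12\sum_{i\in R}|z_i|^2$. Then
\begin{equation}\label{eq:facts}
2V\le|e|^2,\qquad |z_i|\le2|e|,\qquad -\sum_{i=1}^nz_i^Tu_i\ge\lambda|e|^2 .
\end{equation}
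The first inequality holds because the mean minimizes the sum of squared distances. The second holds because $z_i$ is $e_i$ minus an average of the $e_j$. The third follows from $\sum_iu_i=0$ and (\ref{eq:connect}).

Since $\sum_{i\in R}z_i=0$,
\begin{equation}\label{eq:Vdot}
\dot V=\sum_{i\in R}z_i^T\big(f(x_i,a,t)-f(\bar x_R,a,t)+p_i+u_i\big).
\end{equation}
Use $J_s\le\mu I$, and write the sum of $z_i^Tu_i$ over $R$ as the full sum minus the sum over $i\notin R$. By (\ref{eq:facts}),
\begin{equation}\label{eq:VN}
\dot V\le2\mu V-\lambda|e|^2+2|e|g_R\le-\delta V+2|e|g_R,\qquad\delta=2(\lambda-\mu).
\end{equation}
Splitting the last sum in (\ref{eq:facts}) in the same way gives $\lambda|e|^2\le\sqrt{2V}\,\bar\lambda|e|+2|e|g_R$. Hence
\begin{equation}\label{eq:alg}
\lambda|e|\le\bar\lambda\sqrt{2V}+2g_R .
\end{equation}
For empty $R$, take $V=0$. The bound $\dot V\le-\delta V+2|e|g_R$ is then trivial, and (\ref{eq:alg}) follows from $\lambda|e|\le|u|\le g_R$.

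\medskip\noindent\emph{Condition (G).}
Take $\lambda=\lambda_{m+1}(\LK)$. For every $R$, use the function $V=\frac12x^T\LK x$ of \cite{source}, which satisfies $\lambda|e|^2\le2V\le\bar\lambda|e|^2$. We have
\[
x^T\LK F=\sum_{\text{links}}(x_i-x_j)^TK_{ij}\big(f(x_i,a,t)-f(x_j,a,t)\big)\le\theta\lambda_n(L)|e|^2 .
\]
Therefore
\begin{equation}\label{eq:VG}
\dot V=x^T\LK F-|u|^2-u^Tp\le-\delta V+\sum_i|u_i||p_i|,
\qquad\delta=\frac{2(\lambda^2-\theta\lambda_n(L))}{\bar\lambda}.
\end{equation}

\noindent\emph{Part (i).}
Let $R$ contain all nodes. Under either condition, $V$ is then comparable to $|e|^2$, and (\ref{eq:VN}) or (\ref{eq:VG}) gives $\dot V\le-\delta V+CH\sqrt V$. Since $V(0)\le CH^2$, it follows that $|e|\le CH$.

So $p_i+u_i$ is bounded in the equation $\dot x_i=f(x_i,a,t)+p_i+u_i$. Let $Q=I$ under (N), and let $Q$ be any link gain under (G). Then $(QJ)_s$ is bounded above, and $f(0,a,t)$ is bounded on $[0,t^*]$. The derivative of $x_i^TQx_i$ is thus at most a constant times $1+x_i^TQx_i$. Hence the states stay bounded, and the solution extends to $t^*$.

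\medskip\noindent\emph{Part (ii).}
By (i), we have $g_R\le CH$ and $\sum_i|u_i||p_i|\le(|u|+|p|)g_R\le CHg_R$. For every $R$, and under either condition, the estimates above now give
\begin{equation}\label{eq:three}
0\le V\le C|e|^2,\qquad |e|^2\le C(V+Hg_R),\qquad \dot V\le-\delta V+CHg_R .
\end{equation}
Both weights satisfy $\rho_s(t)\le(1+t-\tau)\rho_s(\tau)$ for $\tau\le t$ in $I_k$. Integrating the last inequality in (\ref{eq:three}) yields
\begin{align*}
\rho_s(t)V(t)\le{}&(1+t-t_k)\exp(-\delta(t-t_k))\,\rho_s(t_k)V(t_k)\\
&+CH\int_{t_k}^t(1+t-\tau)\exp(-\delta(t-\tau))\,\rho_s(\tau)g_R(\tau)\,d\tau .
\end{align*}
The function $(1+\tau)\exp(-\delta\tau)$ is bounded and integrable on $[0,\infty)$. The first two inequalities in (\ref{eq:three}) now give (ii).

\medskip
With a power leader, replace $\bar x_R$ by $x_0$, so that $z_i=e_i$. Then (\ref{eq:facts}) follows from $\Gamma_s\ge\lambda I$, and (\ref{eq:Vdot}) follows from the leader's equation. The rest of the proof under (N) is unchanged.\done

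\subsection{Proof of Lemma \ref{lm:count}}\label{ap:count}

Fix $d\ge n$, a kind $(s,\sigma)$ with number $c$, and a round $k\ge d$. Let $E_k$ be the event that round $k$ is $(d,c)$-noisy. Let $E_k'$ be the event that in round $k$ some node puts a mark of kind $c$ on a vertex of depth $d$. We claim that
\begin{equation}\label{eq:compare}
\Pr(E_k)\le D_d^{\,d^2}\Pr(E_k').
\end{equation}

Condition on the table for rounds $1,\dots,k-1$. If the process has stopped, both events are empty. Otherwise the states at $t_k$ and all existing marks are fixed. The collection $\omega$ of orderings for round $k$ is uniform on a finite set.

Define a map $\Phi$ from this set to itself. At each occupied vertex of depth less than $d$ in trees $1,\dots,d$, move the occupied children to the front. Keep the relative order of the occupied children, and that of the unoccupied children. Leave all other orderings as they are.

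Every node chooses the same path under $\Phi(\omega)$ as under $\omega$. To see this, consider a vertex on its path and the child it chose there. Any sibling that precedes this child after the move also preceded it before, and so is not alive for that node. The same child is therefore chosen again.

It follows that $\Phi$ preserves the estimates, the solution on $I_k$, all the $y_{i,s}$, the occupied vertices and the reduced addresses. Under $\Phi(\omega)$, each occupied vertex of depth $d$ in trees $1,\dots,d$ has address equal to its reduced address. Thus $\omega\in E_k$ implies $\Phi(\omega)\in E_k'$.

We next bound the number of preimages. The image $\Phi(\omega)$ determines the occupied vertices and the relative order of the unoccupied siblings. To recover $\omega$, it suffices to give the original positions of the occupied vertices of depths $1,\dots,d$ in trees $1,\dots,d$. There are at most $nd\le d^2$ such vertices. Each has at most $D_d$ possible positions, because distinct siblings have disjoint nonempty sets of descendants at depth $d$. So each image has at most $D_d^{\,d^2}$ preimages. This proves (\ref{eq:compare}) conditionally, and hence unconditionally.

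A node never returns to a vertex it has rejected. It therefore puts at most $T_{d,c}$ marks of kind $c$ on any vertex of depth $d$. Only the $D_d$ vertices in trees $1,\dots,d$ can be marked at this depth. Consequently at most $nD_dT_{d,c}$ of the events $E_k'$ occur, for every table. Summing (\ref{eq:compare}) over $k$ gives
\[
\mathbb E\,X_{d,c}\le d\,D_d^{\,d^2+1}T_{d,c}=\frac{2^{-d}}{M_d}\,B_dT_{d,c}.
\]
By Markov's inequality, the probability that $X_{d,c}>B_dT_{d,c}$ for some $c$ is at most $2^{-d}$. The Borel--Cantelli lemma gives (\ref{eq:count}).

In the deterministic variant, the only adaptive node has reduced address $(N,1,\dots,1)$, which is the string it uses for marking. Every $(d,c)$-noisy round then produces a mark of kind $c$. Hence $X_{d,c}\le D_dT_{d,c}\le B_dT_{d,c}$ for all $d$ and $c$.\done

\end{document}
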